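# Extremal Bilinear Permutation Statistics and the Limits of MDL Bounds for Multiview Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression bound of Sefidgaran, Krasnowski and Zaidi for multiview representation learning rests on a concentration inequality for $\sum_i\langle v_i,c_{\pi(i)}\rangle$, where $\pi$ is a random permutation and both vector families have bounded diameter. We determine how far this inequality can be improved. In every dimension and at every value of the tilting parameter, we compute the limiting worst-case cumulant generating function. It is attained by regular simplices, and every simplex dimension is optimal for some value of the parameter. We also find the exact optimal variance proxy for all large even $n$, by proving Hoeffding's inequality for random permutations with the optimal finite-population factor $n/(n-1)$. As a consequence, the constants $\sqrt8$ and $\sqrt2$ of the regression bound become $1+O(1/n)$ and $1$, and neither can be taken below $1$. Finally, an example shows that the structure-aware bound of the same paper fails as stated.

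## I. Introduction

Many generalization bounds measure how well a training sample can be distinguished from a test sample once the two are shuffled. The PAC-MDL bounds of [2] apply this principle to predicted labels. The works [3]–[5] apply it to the latent variables of an encoder-decoder model, through their minimum description length (MDL) under a symmetric prior.

For multiview regression with targets of squared diameter at most $R$, Sefidgaran, Krasnowski and Zaidi [1, Theorem 5] obtained
$$\mathbb E[\mathrm{gen}]\le R\sqrt{8\,\mathrm{MDL}(\mathbf Q)/n}+R\sqrt{2/n}.\tag{1}$$
Their main tool [1, Lemma 8] states that $\sum_i\langle v_i,c_{\pi(i)}\rangle$ is sub-Gaussian with variance proxy $nR^2/4$ when both families are centered and have squared diameter at most $R$. This leaves two questions: (i) which vector families are the worst, and does the dimension matter? and (ii) what is the best bound of the form (1)?

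Sums along a random permutation go back to Hoeffding [6], and Bernstein-type inequalities for them appear in [7], [8]. Permanent inequalities imply Hoeffding's inequality for such sums, with the variance proxy of the independent case multiplied by $2$ [9] or by $n\log n/\log n!\approx1+1/\log n$ [10]. For rank-one arrays, Barber [11] obtained the factor $(n-1)/(n-H_n)\approx 1+(\log n)/n$. These results identify neither the optimal factor nor the worst geometry.

**Contributions.**

- **Extremal configurations.** We compute the limiting worst-case cumulant generating function in every dimension (Theorem 2). Two points are extremal for small tilts, followed by the triangle, the tetrahedron, and so on.
- **Optimal Hoeffding inequality.** For arbitrary arrays and large $n$, the factor is at most $n/(n-1)$, and no smaller factor works for even $n$ (Theorem 3). For these even $n$, the optimal proxy in [1, Lemma 8] is exactly $n^2R^2/(16(n-1))$ (Corollary 4).
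- **Limits of the MDL bounds.** We find the optimal leading constants in (1) (Theorem 5). Even with them, the bound never certifies a risk below the target variance (Proposition 6). We also give a counterexample to [1, Theorem 6].

**Notations.** Logarithms are natural, $[n]=\{1,\dots,n\}$, $H_n=\sum_{m\le n}1/m$, and $(n)_k=n(n-1)\cdots(n-k+1)$. We write $D_{KL}$ for relative entropy and $\mathrm{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. Constants in $O(\cdot)$ are absolute.

## II. Problem setup

**Permutation statistics.** Let $n\ge2$ and let $\pi$ be a uniform permutation of $[n]$. For $a\in\mathbb R^{n\times n}$, put
$$T(a)=\sum_i a_{i\pi(i)}-\frac1n\sum_{i,j}a_{ij},\qquad w_i=\tfrac12\Big(\max_ja_{ij}-\min_ja_{ij}\Big).$$
Adding a constant to a row or a column of $a$ leaves $T(a)$ unchanged. Let $\kappa_n$ be the least constant such that, for every $a$,
$$\log\mathbb E e^{T(a)}\le\kappa_n\|w\|^2/2 .\tag{2}$$
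If the indices $\pi(i)$ were independent, Hoeffding's lemma would give (2) with constant $1$.

**Definition 1 (Admissible pair).** A pair $v,c\in(\mathbb R^d)^n$ is admissible if $\sum_ic_i=0$ and $\|v_i-v_j\|^2,\|c_i-c_j\|^2\le R$ for all $i,j$. Taking the supremum over admissible pairs, define
$$M_{n,d}(\theta)=\sup_{v,c}\log\mathbb E\exp\Big(\theta\sum_i\langle v_i,c_{\pi(i)}\rangle\Big),\qquad \sigma_n^2=\sup_{d,\ \theta>0}\frac{2M_{n,d}(\theta)}{\theta^2R^2}.$$
We write $M_{n,\infty}=\sup_dM_{n,d}$.

Since $M_{n,d}$ is even, we take $\theta>0$. In this notation, [1, Lemma 8] reads $\sigma_n^2\le n/4$.

**Learning algorithm.** We use the model of [1]. The training set $S=(X_i,Y_i)_{i\le n}$ and the test set $S'=(X_i,Y_i)_{n<i\le2n}$ consist of i.i.d. samples. From $S$, an algorithm selects $W=(W_e,W_d)$. The encoders $W_e$ map the $K$ views of each $X_i$ to a joint latent variable $U_i$, independently across samples. The decoder $W_d$ maps $U_i$ to a prediction $\hat Y_i$. Targets and predictions lie in a common Euclidean set of squared diameter at most $R$.

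**Risks and priors.** The empirical and population squared-error risks are $\hat{\mathcal L}$ and $\mathcal L$, and $\mathrm{gen}=\mathcal L-\hat{\mathcal L}$. Let $\mathbf P$ be the law of $U^{2n}$ given $(S,S',W_e)$. A symmetric prior $\mathbf Q$ is an exchangeable law for $U^{2n}$ that may depend on $(S,S',W_e)$. Finally, $\mathrm{MDL}(\mathbf Q)=\mathbb E\,D_{KL}(\mathbf P\|\mathbf Q)$.

## III. Optimal concentration bounds for permutation statistics

### A. The worst-case cumulant generating function

For $\beta>0$ and $t\in[0,1]$, define
$$\psi_\beta(t)=\log\big(1+t(e^\beta-1)\big)-\beta t,\qquad \Psi_d(\beta)=\max_{k\in\mathbb N,\ 1\le k\le d+1}\psi_\beta(1/k).$$
Let $p_n=n\log n/\log n!$, which tends to $1$.

**Theorem 2.** *Let $d\in\mathbb N\cup\{\infty\}$ and $\beta=\theta R/2$. For every $n\ge2$,*
$$M_{n,d}(\theta)\le \frac n{p_n}\Psi_d(p_n\beta),\qquad\text{and}\qquad \lim_{n\to\infty}\frac{M_{n,d}(\theta)}n=\Psi_d(\beta).$$
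*The limit is attained by taking $v=c$, spread evenly over the vertices of a regular simplex.*

In these units, the bound of [1] is $\beta^2/2$. For small $\beta$, the true value is $\log\cosh(\beta/2)\approx\beta^2/8$ in every dimension.

For larger $\beta$ the dimension matters. The function $\psi_\beta$ is strictly concave, and its maximizer $1/\beta-1/(e^\beta-1)$ moves continuously from $1/2$ to $0$. Each $k\ge3$ is therefore the unique optimal number of vertices for some $\beta$, and no finite dimension attains $\Psi_\infty$ everywhere.

**Sketch of proof.** A Cauchy–Schwarz inequality reduces the problem to $v=c$, where the limit is an entropic transport value. This value is convex in the squared distances. It is also convex in the weights of the points when their barycenter is fixed. Passing alternately to extreme points in these two senses leaves only regular simplices, and a second-derivative test makes their weights equal. The details are in Sections V and VIII.

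### B. The optimal variance proxy

Let $r_m=\frac{n(m-1)}{m(n-1)}$ and $\bar\kappa_n=\big(\frac1n\sum_{m=1}^nr_m^2\big)^{-1}$.

**Theorem 3.** *For every $n\ge2$,*
$$\frac{4\lfloor n^2/4\rfloor}{n(n-1)}\le\kappa_n\le\bar\kappa_n\le\min\Big\{2,\ 1+\frac{4H_n}n\Big\}.$$
*There is an absolute constant $n_0$ such that $\kappa_n\le n/(n-1)$ for all $n\ge n_0$. In particular, $\kappa_n=n/(n-1)$ for even $n\ge n_0$.*

The lower bound uses a rank-one array. For large even $n$, the theorem therefore also gives the optimal factor in the inequality of [11] for weighted sums of exchangeable variables.

**Corollary 4.** *For every $n\ge2$,*
$$\frac{\lfloor n^2/4\rfloor^2}{n^2(n-1)}\le\sigma_n^2\le\frac{\kappa_n\,n}{16}.$$
*Hence $\sigma_n^2=\frac{n^2}{16(n-1)}$ for even $n\ge n_0$, and $\sigma_n^2=\frac{n+1}{16}+O(1/n)$ for all $n$. For $4\le n\le8$, however, $\sigma_n^2>\frac{n^2}{16(n-1)}$ and $\kappa_n>\frac n{n-1}$.*

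Thus some restriction on $n$ is necessary. Our argument gives a very large $n_0$. We do not determine its least value, or the exact constants for odd $n$.

## IV. Limits of the MDL generalization bounds

### A. Regression

**Theorem 5.** *For $n\ge2$, every learning algorithm and every symmetric prior satisfy*
$$\mathbb E[\mathrm{gen}]\le\Big(\sqrt{\kappa_{2n}}+\frac1{2n-2}\Big)R\sqrt{\frac{\mathrm{MDL}(\mathbf Q)}n}+\frac R{\sqrt n}.$$
*Conversely, if constants $A,B$ make $\mathbb E[\mathrm{gen}]\le AR\sqrt{\mathrm{MDL}(\mathbf Q)/n}+BR/\sqrt n$ valid in this generality, then $A\ge1$ and $B\ge1$.*

The factor in parentheses is always below $2$ and equals $1+O(1/n)$. The term $R/\sqrt n$ is optimal for each $n$.

**Proposition 6.** *In the same setting,*
$$\mathbb E\hat{\mathcal L}\ge\Big(1-\frac1n\Big)\mathrm{Var}(Y)-\frac{\kappa_nR}{2n}\,\mathrm{MDL}(\mathbf Q).$$
*Consequently, $\mathbb E\hat{\mathcal L}+R\sqrt{\mathrm{MDL}(\mathbf Q)/n}+R/\sqrt n\ge\mathrm{Var}(Y)$.*

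No valid choice of constants in (1) can therefore certify that a model beats the constant prediction $\mathbb EY$. Both results are proved in Section VII.

### B. The structure-aware bound

For $C$-class classification with 0-1 loss, [1, Theorem 6] asserts that $\mathbb E[\mathrm{gen}]\le\sqrt{(2\,\mathrm{MDL}_{dist}+C+2)/n}$. Here
$$\mathrm{MDL}_{dist}=\sum_k\mathbb E D_{KL}(\mathbf P_k\|\mathbf Q_k)-\mathbb ED_{KL}\Big(\overline{\mathsf P}\,\Big\|\prod_k\mathbf Q_k\Big),$$
where $\mathbf P_k$ and $\mathbf Q_k$ are the posterior and prior of view $k$. The measure $\overline{\mathsf P}$ is the law of $U^{2n}$ given the labels and $W_e$, averaged with its image under a single label-preserving involution.

**Example 7.** Let $Y$ be uniform on $\{1,2\}$, and let the first view be uniform on $[0,1]$ and independent of $Y$. The first encoder stores $S$. It outputs the label on training inputs and $0$ elsewhere. The other encoders are constant, with point-mass priors. The decoder repeats a nonzero latent variable and otherwise predicts $1$. Then $\mathbb E[\mathrm{gen}]=1/2$.

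The labels and $W_e$ determine $U^{2n}$ almost surely, so $\overline{\mathsf P}$ has at most two atoms. Take $\mathbf Q_1$ uniform on $\{0,1,2\}^{2n}$. Then $\mathrm{MDL}_{dist}$ equals the expected entropy of $\overline{\mathsf P}$, which is at most $\log2$. The asserted bound thus fails for $n\ge22$.

The faulty step is the claim that invariance under one involution suffices. The example does not affect the classification bound [1, Theorem 4], whose prior is invariant under all label-preserving permutations.

## V. Proofs of Theorem 2 and Corollary 4

**Reduction to one family.** This step is a form of the Cauchy–Schwarz inequality for permanents [12]. Since $\sum_ic_i=0$, we may also center $v$. Put
$$Z(x,y)=\mathbb E\exp\Big(\theta\sum_i\langle x_i,y_{\pi(i)}\rangle\Big).$$
For $x\in\mathbb R^{nd}$, let $\Phi(x)=\bigoplus_{m\ge0}\sqrt{\theta^m/m!}\;x^{\otimes m}$, so that $\langle\Phi(x),\Phi(y)\rangle=e^{\theta\langle x,y\rangle}$. Averaging over two independent permutations gives $Z(x,y)=\langle\mathbb E\Phi(x_\pi),\mathbb E\Phi(y_\pi)\rangle$. Hence
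$$Z(v,c)^2\le Z(v,v)\,Z(c,c).\tag{3}$$
Next, $\sum_i\langle v_i,v_{\pi(i)}\rangle=\sum_i\|v_i\|^2-\frac12\sum_i\|v_i-v_{\pi(i)}\|^2$, and the left side has mean zero. Therefore
$$Z(v,v)=\mathbb Ee^{T(-\beta D)},\qquad D_{ij}=\|v_i-v_j\|^2/R\in[0,1].\tag{4}$$

**Reduction to entropic transport.** The link between permutation partition functions and entropic transport is known; see [13]. For a probability vector $q$ and a matrix $D$ of squared distances, let
$$F_\beta(q,D)=\max_\Gamma\Big\{\beta\sum_{i,j}(q_iq_j-\Gamma_{ij})D_{ij}-D_{KL}(\Gamma\|q\otimes q)\Big\},\tag{5}$$
where both marginals of $\Gamma$ equal $q$. Deleting points of weight zero does not change $F_\beta$. Neither does merging coincident points, by data processing and proportional splitting of couplings. We claim that
$$F_\beta(q,D)=\beta\sum_{i,j}q_iq_jD_{ij}+\min_{\nu\ge0}\Big\{\sum_{i,j}\nu_i\nu_je^{-\beta D_{ij}}+2\sum_iq_i\log\frac{q_i}{\nu_i}-1\Big\}.\tag{6}$$
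To see this, assume $q>0$ and put $G_{ij}=\nu_i\nu_je^{-\beta D_{ij}}$. The inequality $\sum_{i,j}(\Gamma_{ij}\log(\Gamma_{ij}/G_{ij})-\Gamma_{ij}+G_{ij})\ge0$ gives "$\le$". The minimum over $\nu$ is attained in the interior. Its stationarity equations say that $G$ has marginals $q$, so $\Gamma=G$ gives equality.

Now let $q$ be uniform on $[n]$ and $p\ge1$. Let $G$ be optimal for the parameter $p\beta$, and set $A_{ij}=(n^2G_{ij})^{1/p}$. The array $\log A$ differs from $-\beta D$ by row and column constants. By (6), its average entry is $-F_{p\beta}(q,D)/p$. Thus
$$\log\mathbb Ee^{T(-\beta D)}=\frac npF_{p\beta}(q,D)+\log\frac{\operatorname{perm}A}{n!}.$$
We use two published inequalities.

- For nonnegative $A$, $\operatorname{perm}A\le\prod_i(\sum_jA_{ij}^{p_n})^{1/p_n}$ [10, Corollary 1.14]. With $p=p_n$, the right side equals $n^{n/p_n}=n!$.
- A doubly stochastic matrix has permanent at least $n!/n^n$ [14]. With $p=1$, this applies to $A/n$.

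Together they give
$$nF_\beta(q,D)\le\log\mathbb Ee^{T(-\beta D)}\le\frac n{p_n}F_{p_n\beta}(q,D).\tag{7}$$

The geometric part of the argument is the following lemma, proved in Section VIII.

**Lemma 8.** *If $D$ is the squared distance matrix of finitely many points of $\mathbb R^d$ with diameter at most $1$, then $F_\beta(q,D)\le\Psi_d(\beta)$ for every $q$. Uniform weights on the $k$ vertices of a unit regular simplex give $F_\beta=\psi_\beta(1/k)$.*

**Proof of Theorem 2.** Equations (3), (4), (7) and Lemma 8 give the upper bound. Since $\Psi_d$ is $1$-Lipschitz and $p_n\to1$, it follows that $\limsup M_{n,d}(\theta)/n\le\Psi_d(\beta)$.

For the lower bound, spread $v=c$ as evenly as possible over $k\le d+1$ points at mutual squared distance $R$, and center them. The weights converge to the uniform vector. The minimum in (6) is a finite convex function of $q$, as shown in Section VIII, so $F_\beta$ is continuous at that vector. Hence (7) gives $\liminf M_{n,d}(\theta)/n\ge\psi_\beta(1/k)$. ∎

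**Proof of Corollary 4.** The array $-\beta D$ has $w_i\le\theta R/4$, so (2)–(4) give the upper bound.

For the lower bound, take scalars $v=c$ with two values at distance $\sqrt R$, in groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and center them. The statistic has variance $(\sum_iv_i^2)^2/(n-1)$, where $\sum_iv_i^2=R\lfloor n^2/4\rfloor/n$. A variance proxy is at least the variance. The exact and asymptotic values now follow from Theorem 3.

Finally, let $v=c$ be the $n$ vertices of a centered regular simplex of squared edge length $R$. The statistic equals $R(n-1)/2$ with probability $1/n!$, so the Chernoff bound forces $\sigma_n^2\ge(n-1)^2/(8\log n!)$. This exceeds $n^2/(16(n-1))$ when $2(n-1)^3/n^2>\log n!$. For $n=4,\dots,8$, the left side exceeds $3.3,\,5.1,\,6.9,\,8.8,\,10.7$, while the right side is below $3.2,\,4.8,\,6.6,\,8.6,\,10.61$. ∎

## VI. Proof of Theorem 3

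The proof has two stages. An entropy argument loses a factor $1+O(\log n/n)$ but gains a quartic term. This settles all arrays except those with small entries and $\|w\|^2=O(\log n)$. For these, a permanent expansion recovers the exact quadratic coefficient, and the quartic gain absorbs the error.

**Lower bound.** Let $\xi\in\{\pm1\}^n$ have $\lfloor n/2\rfloor$ positive entries. Take the first two rows of $a$ to be $\theta\xi$ and $-\theta\xi$, and the others zero. Then $\|w\|^2=2\theta^2$ and $\mathrm{Var}\,T(a)=8\theta^2\lfloor n^2/4\rfloor/(n(n-1))$. Let $\theta\to0$ in (2).

**A bound for every $n$.** We use the random-order argument of Radhakrishnan [15]; averaging over orders is also used in [11]. Let $P$ be the law on permutations proportional to $e^{T(a)}$. Let $P_i$ be the law of $\pi(i)$ under $P$, and put $\delta_i=\sum_j|P_i(j)-1/n|$. Then
$$\log\mathbb Ee^{T(a)}=\mathbb E_PT(a)-D_{KL}(P\|\mathrm{Unif})\le\sum_iw_i\delta_i-D_{KL}(P\|\mathrm{Unif}).\tag{8}$$

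Reveal the values of $\pi\sim P$ in an independent uniform order. By the chain rule, row $i$ contributes the expected divergence between the conditional law of $\pi(i)$ and the uniform law on the unused columns.

The number $m$ of unused columns at the turn of row $i$ is uniform on $[n]$ and independent of $\pi$. Given $\pi$ and $m$, these columns are $\pi(i)$ and a uniform $(m-1)$-subset of the others. By joint convexity, the contribution given $m$ is at least $D_{KL}(P_i\|Q_{i,m})$, where
$$Q_{i,m}(j)=\frac{P_i(j)}m+\frac{m-1}m\cdot\frac{1-P_i(j)}{n-1}.$$
Note that $P_i(j)-Q_{i,m}(j)=r_m(P_i(j)-1/n)$. Kullback's refinement of Pinsker's inequality states that laws at $\ell^1$ distance $\delta$ have divergence at least $\delta^2/2+\delta^4/36$; see [16]. Therefore
$$D_{KL}(P\|\mathrm{Unif})\ge\sum_i\frac1n\sum_m\Big(\frac{r_m^2\delta_i^2}2+\frac{r_m^4\delta_i^4}{36}\Big).\tag{9}$$

Since $(m-1)/m^2$ decreases for $m\ge2$, we have $r_m^2\ge(m-1)/(n-1)$, which gives $\bar\kappa_n\le2$. Also $r_m^2\ge1-2/m$, so $\bar\kappa_n-1\le2(1-1/\bar\kappa_n)\le4H_n/n$. By Jensen's inequality, $\frac1n\sum_mr_m^4\ge1/4$. Hence (8) and (9) bound $\log\mathbb Ee^{T(a)}$ by
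$$\sum_i\Big(\frac{\bar\kappa_nw_i^2}2-\frac{(\bar\kappa_nw_i-\delta_i)^2}{2\bar\kappa_n}-\frac{\delta_i^4}{144}\Big).$$
Treating $\delta_i\ge w_i/2$ and $\delta_i<w_i/2$ separately, and using $1\le\bar\kappa_n\le2$, we obtain
$$\log\mathbb Ee^{T(a)}\le\frac{\bar\kappa_n}2\|w\|^2-\frac{J}{2304},\qquad J=\sum_i\min(w_i^2,w_i^4).\tag{10}$$
In particular, $\kappa_n\le\bar\kappa_n$.

**Reduction to small arrays.** Put $\varepsilon=4608H_n/n$, and take $n$ large enough that $2\varepsilon\le1$. If $J\ge\varepsilon\|w\|^2$, the right side of (10) is at most $\|w\|^2/2$, and we are done.

Assume instead that $J<\varepsilon\|w\|^2$. Summing $w_i^2\le2\varepsilon+\min(w_i^2,w_i^4)/(2\varepsilon)$ over $i$ gives $\|w\|^2\le4\varepsilon n$. Then $J\le4\varepsilon^2n$. Uniformly over the remaining arrays, we thus have
$$\|w\|^2=O(\log n),\qquad\max_iw_i\to0.\tag{11}$$

**Scaling.** Shift the rows so that $|a_{ij}|\le w_i$. Every positive matrix can be made doubly stochastic by positive row and column scalings [17]. We can therefore write
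$$1+b_{ij}=\exp(a_{ij}+\alpha_i+\gamma_j),$$
where $b$ has zero row and column sums and $\frac1n\sum_je^{\gamma_j}=1$.

The row equations give $|\alpha_i|\le w_i$. With $\bar w=\frac1n\sum_iw_i$, the column equations then give $e^{-\gamma_j}=\frac1n\sum_ie^{a_{ij}+\alpha_i}=1+O(\bar w)$. Hence $|b_{ij}|\le u_i$ for some $u_i=O(w_i+\bar w)$. In particular, $\|u\|=O(\|w\|)$ and $\max_iu_i\to0$.

The next lemma is proved in Section IX.

**Lemma 9.** *Let $n\ge3$. Suppose that $b$ has zero row and column sums, $|b_{ij}|\le u_i$, and $\|u\|^2\le n^{1/3}/120$. Then*
$$\mathbb E\prod_i(1+b_{i\pi(i)})=1+\frac{\sum_{i,j}b_{ij}^2}{2(n)_2}+\frac{2\sum_{i,j}b_{ij}^3}{3(n)_3}+O\Big(\frac{\|u\|^4}{n^2}\Big).$$

By (11), it applies for large $n$. Write
$$\langle f\rangle_i=\frac1n\sum_jf(b_{ij}),\qquad\tau=\frac n{n-1},\qquad\eta=\frac2{3(n-1)(n-2)},\qquad z_i=\langle|x|\rangle_i .$$
Since $T(a)=T(\log(1+b))$ and $\langle x\rangle_i=0$, Lemma 9 and $\log y\le y-1$ give
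$$\log\mathbb Ee^{T(a)}\le\sum_i\Big\langle x-\log(1+x)+\frac{\tau-1}2x^2+\eta x^3\Big\rangle_i+O\Big(\frac{\|w\|^4}{n^2}\Big).$$
The zero row and column sums also give
$$\sum_i\langle x\log(1+x)\rangle_i=\frac1n\sum_{i,j}b_{ij}a_{ij}\le\sum_iw_iz_i .$$
Adding and subtracting $\tau$ times the left side, we get
$$\log\mathbb Ee^{T(a)}\le\sum_i\big(\tau w_iz_i-\langle\varphi\rangle_i\big)+O(\|w\|^4/n^2),\tag{12}$$
where $\varphi(x)=(1+\tau x)\log(1+x)-x-\frac{\tau-1}2x^2-\eta x^3$.

**Absorbing the error.** We adapt Kemperman's proof of Pinsker's inequality [18]. Put $\rho=1-\frac2{3\tau}+\frac{2\eta}\tau=\frac13+O(1/n)$. This choice matches the cubic Taylor coefficients of the two functions below, so that for large $n$ and $|x|\le1/2$,
$$\varphi(x)-\frac{\tau x^2}{2(1+\rho x)}=\Big(\frac\tau3-\frac14-\frac{\tau\rho^2}2\Big)x^4+O(|x|^5).$$
The coefficient of $x^4$ tends to $1/36$, and $\max_{i,j}|b_{ij}|\to0$. For large $n$, the right side is therefore at least $x^4/50$ at every $x=b_{ij}$.

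Since $\langle1+\rho x\rangle_i=1$, the Cauchy–Schwarz inequality gives $\langle x^2/(1+\rho x)\rangle_i\ge z_i^2$. Also $\langle x^4\rangle_i\ge z_i^4$. Thus
$$\tau w_iz_i-\langle\varphi\rangle_i\le\frac{\tau w_i^2}2-\frac{\tau(w_i-z_i)^2}2-\frac{z_i^4}{50}\le\frac{\tau w_i^2}2-\frac{w_i^4}{800}.$$
The last step treats $z_i\ge w_i/2$ and $z_i<w_i/2$ separately and uses $w_i\le1$. As $\sum_iw_i^4\ge\|w\|^4/n$, inequality (12) becomes
$$\log\mathbb Ee^{T(a)}\le\frac\tau2\|w\|^2-\frac{\|w\|^4}{800n}+O\Big(\frac{\|w\|^4}{n^2}\Big).$$
This is at most $\tau\|w\|^2/2$ once $n$ exceeds an absolute constant. ∎

## VII. Proofs of Theorem 5 and Proposition 6

Translate so that $\mathbb EY=0$. Put $\ell(y,u)=\mathbb E[\|y-\hat Y\|^2\mid u,W_d]$, $g_i=\mathbb E[\hat Y_i\mid U_i,W_d]$, and $r=\mathrm{MDL}(\mathbf Q)/n$.

**Change of measure.** Fix $(S,S',W)$ and a set $I\subseteq[2n]$ of size $m\ge2$. For $i\in I$, let $f_i$ take values in an interval of length $R/n$, and set
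$$\Delta=\sum_{i\in I}\Big(f_i(U_i)-\frac1m\sum_{j\in I}f_i(U_j)\Big).$$
Under $\mathbf Q$, a uniform permutation of $(U_i)_{i\in I}$ does not change the law of $\Delta$. Hence (2) gives $\log\mathbb E_{\mathbf Q}e^{t\Delta}\le\kappa_mmt^2R^2/(8n^2)$. Apply the Donsker–Varadhan inequality, average over $(S,S',W)$, and optimize over $t>0$. The result is
$$\mathbb E\Delta\le R\sqrt{\kappa_m\,m\,r/(2n)}.\tag{13}$$

**Upper bound.** Take $I=[2n]$, with $f_i=-\ell(Y_i,\cdot)/n$ on training indices and $f_i=\ell(Y_i,\cdot)/n$ on test indices. Let $\bar Y$ and $\bar Y'$ be the two sample means, and let $\bar g=\frac1{2n}\sum_jg_j$. Expanding the squared loss in (13) gives
$$\mathbb E[\mathrm{gen}]\le R\sqrt{\kappa_{2n}r}+2\mathbb E\langle\bar Y,\bar g\rangle-2\mathbb E\langle\bar Y',\bar g\rangle .$$

Every fixed $g$ in the closed convex hull of the target set satisfies $\|g\|^2+\mathrm{Var}(Y)=\mathbb E\|Y-g\|^2\le R$. Therefore
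$$2\mathbb E\langle\bar Y,\bar g\rangle\le2\sqrt{\mathrm{Var}(Y)\,(R-\mathrm{Var}(Y))/n}\le R/\sqrt n .$$

A test target $Y_i$ is independent of $g_j$ for $j\ne i$. With $\zeta=\mathbb E\langle Y_{2n},g_{2n}\rangle$, this gives $2\mathbb E\langle\bar Y',\bar g\rangle=\zeta/n$. Applying (13) to the test indices alone gives
$$-2\zeta\,\frac{n-1}n\le R\sqrt{\kappa_nr/2}\le R\sqrt r .$$
Hence $-\zeta/n\le R\sqrt r/(2n-2)$, which proves the upper bound.

**Necessity of $A\ge1$.** Let the target set be $\{0,\sqrt R\}$ with $Y\equiv0$, and let the first view be uniform on $[0,1]$. Its encoder outputs $\sqrt R$ with probability $(1-\epsilon)/2$ on training inputs and $(1+\epsilon)/2$ elsewhere, and otherwise outputs $0$. The other encoders are constant, and the decoder repeats the first output.

Then $\mathrm{gen}=R\epsilon$, and the uniform prior gives $r=\epsilon^2+O(\epsilon^4)$. Let $n\to\infty$ and then $\epsilon\to0$.

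**Necessity of $B\ge1$.** The set $\{y\in\mathbb R_+^N:\|y\|^2=R/2\}$ has squared diameter $R$. Let $Y$ be uniform on its $N$ points on the coordinate axes. Use constant encoders, so that $r=0$ for a point-mass prior, and let the decoder output $\hat y=\sqrt{R/2}\;\bar Y/\|\bar Y\|$.

The loss at $y$ is $R-2\langle y,\hat y\rangle$. Since $\|\bar Y\|^2\ge R/(2n)$ and $\|\mathbb EY\|^2=R/(2N)$, we get $\mathrm{gen}\ge R/\sqrt n-R/\sqrt N$. Let $N\to\infty$. ∎

**Proof of Proposition 6.** For $i\le n$, put $c_i=g_i-\frac1n\sum_{j\le n}g_j$, and let $\Xi=\sum_{i\le n}(2\langle Y_i,c_i\rangle-\|c_i\|^2)$. Jensen's inequality and centering give
$$\mathbb E\hat{\mathcal L}\ge\frac1n\mathbb E\sum_{i\le n}\|Y_i-\bar Y-c_i\|^2=\Big(1-\frac1n\Big)\mathrm{Var}(Y)-\frac{\mathbb E\Xi}n .$$
The array $a_{ij}=t\langle c_i,Y_j\rangle$ has total sum zero and $w_i\le t\|c_i\|\sqrt R/2$. With $t=4/(\kappa_nR)$, exchangeability and (2) give $\mathbb E_{\mathbf Q}e^{t\Xi/2}\le1$. The Donsker–Varadhan inequality then gives $\mathbb E\Xi\le\kappa_nR\,\mathrm{MDL}(\mathbf Q)/2$, which is the first claim.

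For $r\le1$, the second claim follows from $\kappa_nr/2\le\sqrt r$ and $\mathrm{Var}(Y)\le R$. For $r>1$ it is immediate. ∎

## VIII. Proof of Lemma 8

The lemma is an entropic counterpart of the theorem of Lim and McCann [19] that regular simplices maximize variance under a diameter constraint. Their bound is recovered on dividing by $\beta$ and letting $\beta\to\infty$.

**Two convexity properties.** Let $x_1,\dots,x_k$ be the points. By (5), $F_\beta(q,\cdot)$ is a maximum of affine functions, so it is convex.

The Gaussian kernel matrix $(e^{-\beta D_{ij}})$ is positive semidefinite. The expression minimized in (6) is therefore jointly convex in $(q,\nu)$, and its minimum is convex in $q$. This observation is due to Feydy et al. [20]. Moreover,
$$\sum_{i,j}q_iq_jD_{ij}=2\sum_iq_i\|x_i\|^2-2\Big\|\sum_iq_ix_i\Big\|^2 .$$
So $F_\beta(\cdot,D)$ is convex along any segment of weights with a fixed barycenter.

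**Reduction to regular simplices.** We show by induction on $k$ that $F_\beta(q,D)$ is at most its value on some weighted unit regular simplex with at most $d+1$ vertices. The case $k=1$ is trivial, and we may assume that all weights are positive.

Suppose first that the points are affinely dependent. Choose $h\ne0$ with $\sum_ih_i=0$ and $\sum_ih_ix_i=0$. The probability vectors $q+th$ form a segment with fixed barycenter. By convexity, one of its endpoints has a value at least $F_\beta(q,D)$. That endpoint has a zero weight, so the induction hypothesis applies.

Suppose next that the points are affinely independent, so that $k\le d+1$. The squared Euclidean distance matrices of $k$ points with entries at most $1$ form a compact convex set. All of them are realizable in $\mathbb R^{k-1}\subseteq\mathbb R^d$. The convex function $F_\beta(q,\cdot)$ attains its maximum over this set at an extreme point $D^*$.

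If $D^*$ comes from affinely dependent points, the first case applies. Otherwise, the Gram matrix $\big(\tfrac12(D^*_{1i}+D^*_{1j}-D^*_{ij})\big)_{i,j\ge2}$ is positive definite. Any off-diagonal entry of $D^*$ below $1$ could then be perturbed in both directions, together with its transpose, contradicting extremality. All off-diagonal entries therefore equal $1$, which completes the induction.

**Equalizing the weights.** On a unit regular simplex, apply the Gibbs variational principle to each row of $\Gamma$ in (5). This gives
$$F_\beta(q,D)\le\sum_iq_i\Big(\beta(1-q_i)+\log\big(q_i+(1-q_i)e^{-\beta}\big)\Big)=\sum_if(q_i),$$
where $f(t)=t\psi_\beta(t)$. For uniform $q$, the optimal rows form a symmetric coupling, so equality holds. This proves the second assertion of the lemma.

It remains to maximize $\sum_if(q_i)$, a problem of the kind studied in [21]. With $s=e^\beta-1$,
$$f''(t)=\frac s{1+st}+\frac s{(1+st)^2}-2\beta,$$
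which is strictly convex in $t$. Suppose that a maximizer has two positive coordinates $y<x$. Moving mass between them shows that $f'(x)=f'(y)$ and $f''(x)+f''(y)\le0$. Strict convexity of $f''$ then gives
$$0=\int_y^xf''(t)\,dt<\frac{x-y}2\big(f''(x)+f''(y)\big)\le0,$$
a contradiction. A maximizer is thus uniform on some $j\le d+1$ vertices, and its value is $\psi_\beta(1/j)\le\Psi_d(\beta)$. ∎

## IX. Proof of Lemma 9

Expansions of this type appear in [22]. Here the remainder has to be controlled by the row bounds $u_i$.

Expanding the product gives $\mathbb E\prod_i(1+b_{i\pi(i)})=1+\sum_{k=1}^nt_k$, with
$$t_k=\frac1{k!\,(n)_k}\sum_{\substack{i_1,\dots,i_k\\ \text{distinct}}}\ \sum_{\substack{j_1,\dots,j_k\\ \text{distinct}}}\ \prod_{l=1}^kb_{i_lj_l}.$$
The indicator that $i_1,\dots,i_k$ are distinct equals
$$\det\big(\mathbf 1\{i_l=i_m\}\big)_{l,m}=\sum_\omega\operatorname{sgn}(\omega)\,\mathbf 1\{i\circ\omega=i\},$$
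where $\omega$ ranges over the permutations of $[k]$. Using this for both tuples,
$$t_k=\frac1{k!\,(n)_k}\sum_{\omega,\omega'}\operatorname{sgn}(\omega\omega')\sum_{i\circ\omega=i}\ \sum_{j\circ\omega'=j}\ \prod_lb_{i_lj_l}.$$
If $\omega$ or $\omega'$ has a fixed point, the inner sum vanishes, because $b$ has zero row and column sums. Only derangements remain. This gives $t_1=0$ and the stated values of $t_2$ and $t_3$.

For derangements, each cycle of $\omega$ has length $L\ge2$ and contributes at most $\sum_iu_i^L\le\|u\|^L$. Each cycle of $\omega'$ contributes at most $n$. The number $\mathrm{cyc}(\omega')$ of these cycles is at most $k/2$, and $k\le n$. Hence
$$\sum_{\omega'\text{ derangement}}n^{\mathrm{cyc}(\omega')}\le\Big(\frac nk\Big)^{k/2}\sum_{\omega'}k^{\mathrm{cyc}(\omega')}=\Big(\frac nk\Big)^{k/2}k(k+1)\cdots(2k-1)\le(4nk)^{k/2}.$$
There are at most $k!$ choices of $\omega$, and $(n)_k\ge(n/e)^k$. Therefore $|t_k|\le(4e^2\|u\|^2k/n)^{k/2}$.

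Directly from its definition, we also have $|t_k|\le(\sum_iu_i)^k/k!\le(e^2\|u\|^2n/k^2)^{k/2}$. Combining the two estimates,
$$|t_k|\le\big(4e^2\|u\|^2\min\{k/n,\ n/k^2\}\big)^{k/2}.$$
The minimum is at most $n^{-1/3}$, so the base is at most $1/4$ by hypothesis. Consequently,
$$\sum_{k\ge4}|t_k|\le\Big(\frac{4e^2\|u\|^2}n\Big)^2\sum_{k\ge4}k^2\,2^{4-k}=O\Big(\frac{\|u\|^4}{n^2}\Big).\qquad∎$$
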